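# A Short Proof That Monotone Sequential Review Is Truthful

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential review mechanism examines an author's submissions in the order she reports and may stop after poor reviews. The main theorem of Zhang, Schoenebeck and Su says that an honest ranking is optimal when the three components of the mechanism are monotone. Their proof couples four runs of the mechanism and matches the reviewed papers case by case. We give a proof of under a page that needs no coupling of runs, matching or case analysis. The gain from correcting an adjacent pair is a sum of two terms: one is non-negative by a product inequality, and the other is at least its own negative. We also show by example that, when stopping is randomized, the theorem's two-round hypothesis must be read as including the stopping decision.

## 1 Introduction

Conferences base their decisions on noisy reviews, although an author often knows which of her submissions are strongest. The isotonic mechanism of Su [7] elicits this ranking from authors whose utility is convex in the adjusted scores. To cover authors who care about acceptances, Zhang, Schoenebeck and Su [9] introduced *sequential review*. Papers are examined in the reported order, and the scores so far determine the chance that the process continues.

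Their main result [9, Theorem 4.1] is that such a mechanism is truthful whenever its acceptance policy, review policy and state transitions are monotone. Their proof seeks to match every paper accepted under a misreport with a paper, at least as good, accepted under a corrected report. It splits into two cases according to whether the quality gap between two papers exceeds the gap between their noises. Each case has its own coupling and splits further according to when the runs stop.

Truthfulness concerns only expectations, and we compare these directly.

### 1.1 Contributions and Results

**A short proof.** Section 4.2 proves the theorem for arbitrary noise distributions, noisy author signals, randomized policies and random, round-dependent transitions. No result of [9] is used. Two observations remove the case analysis. By independence, the reward from two swapped papers depends on just two numbers per paper. All later papers enter through one function of two scores, whose antisymmetric part is monotone along lines of constant sum.

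**The meaning of the ordering condition.** One hypothesis concerns the distribution of the state after two rounds, which [9] also writes as a composition of two transitions. These two descriptions agree for the naive, coin-flip and credit pool mechanisms of [9]. For a general randomized review policy, the bare composition omits the chance of stopping between the rounds. We use the actual distribution of the state. Section 4.3 shows that the statement would be false with the bare composition.

## 2 Related Works

The closest work is [9], which contains the only earlier proof that we know of. We keep two of its ideas: reducing to adjacent swaps, and exchanging the noises of the swapped papers. Exchangeability of noise also underlies the analysis of the isotonic mechanism [7] and its recent extension to best paper awards [8].

Our other tools come from sequencing and dynamic programming. The inequality for the two swapped papers is the classical interchange calculation for tests or jobs whose failure ends a process, as in Mitten [4] and Agnetis et al. [1]. Shanthikumar and Yao [6] study interchanges of random variables through the difference $g(x,y)-g(y,x)$, as we do. Luo [3] separates the direct and continuation effects of a swap when ordering journal submissions. Monotonicity of continuation values is standard for stochastically monotone chains [2, 5]. Our contribution is to show that these tools reduce the theorem of [9] to a short calculation.

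## 3 Model

We use the model of [9]. An author has $n$ papers. Paper $i$ has quality $q_i$, private signal $s_i=q_i+\xi_i$ and review score $r_i=q_i+\epsilon_i$. The papers are numbered so that $s_1\ge\dots\ge s_n$.

As in the proof in [9], the author regards her signals as fixed and the noises as i.i.d. across papers. Thus
$$q_i=s_i-\xi_i,\qquad r_i=s_i-\xi_i+\epsilon_i,$$
where the pairs $(\xi_i,\epsilon_i)$ are i.i.d. with an arbitrary distribution. An author who knows her qualities has $\xi_i=0$.

The author reports a ranking. She earns $u_a(q_i)$ for each accepted paper $i$, where $u_a$ is non-negative and non-decreasing. A mechanism is *truthful* if the order $1,\dots,n$ always maximizes her expected total reward. We may take $u_a$ to be bounded, since the general case follows from $\min(u_a,K)$ by monotone convergence. All maps and order relations are assumed measurable.

## 4 Truthful Sequential Review Mechanisms

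We first recall the framework, then prove the theorem, and finally give the example concerning its hypothesis.

### 4.1 The Framework

Each round $i$ has a space $\Phi_i$ of *review states* with a complete, transitive order $\succeq$. The lowest state is the *termination state* $\omega$. The initial state does not depend on the report.

**Definition 1.** A *sequential review mechanism* $(P_{\rm acc},P_{\rm rev},\boldsymbol\mu)$ acts as follows in round $i$ and state $\phi$.

- With probability $P_{\rm rev}(\phi)$, it reviews the paper ranked $i$th. If the score is $r$, it accepts the paper with probability $P_{\rm acc}(r)$ and, for $i<n$, draws the next state from the distribution $\mu_i(\phi,r)$.
- Otherwise it stops. All remaining papers are rejected, and all later states are $\omega$.

Here $P_{\rm rev}(\omega)=0$ and $\mu_i(\omega,\cdot)=\omega$. Each round uses fresh randomness. Within a round, the acceptance decision and the next state may be correlated.

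Suppose a review takes place in round $i\le n-2$ in state $\phi$, and the papers in positions $i$ and $i+1$ have scores $x$ and $y$. We write $\tilde\mu_i(x,y\mid\phi)$ for the resulting distribution of the state in round $i+2$. If $P_{\rm rev}=1$ on all states other than $\omega$, this is the composition $\mu_{i+1}(\mu_i(\phi,x),y)$.

### 4.2 A Sufficient Condition for Truthfulness

**Definition 2.** A random state $X$ *dominates* a random state $Y$ if $\Pr(X\succeq\psi)\ge\Pr(Y\succeq\psi)$ for every $\psi$. The same definition applies to pairs of states, compared coordinatewise.

We use the standard fact that if $X$ dominates $Y$, then $\mathbb E f(X)\ge\mathbb E f(Y)$ for every bounded non-decreasing function $f$ of a single state (see Appendix A). Inside an expectation, a distribution stands for a draw from it.

**Definition 3.** The policies $P_{\rm acc}$ and $P_{\rm rev}$ are *monotone* if they are non-decreasing. The transition mapping $\boldsymbol\mu$ is *monotone* if the following hold for every state $\phi$, in every round where they are defined.

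1. *In score:* $\mu_i(\phi,x')$ dominates $\mu_i(\phi,x)$ whenever $x'\ge x$.
2. *In state:* $\mu_i(\phi',x)$ dominates $\mu_i(\phi,x)$ whenever $\phi'\succeq\phi$.
3. *In ordering:* $\tilde\mu_i(x',x\mid\phi)$ dominates $\tilde\mu_i(x,x'\mid\phi)$ whenever $x'\ge x$. In addition, suppose $x_1\le x_2\le x_3\le x_4$ and $x_1+x_4=x_2+x_3$, and draw
$$X\sim\tilde\mu_i(x_4,x_1\mid\phi),\qquad Y\sim\tilde\mu_i(x_2,x_3\mid\phi),$$
$$X'\sim\tilde\mu_i(x_1,x_4\mid\phi),\qquad Y'\sim\tilde\mu_i(x_3,x_2\mid\phi).$$
Then $(\max(X,Y),\min(X,Y))$ dominates $(\max(X',Y'),\min(X',Y'))$.

**Theorem 4.1** (Zhang, Schoenebeck and Su). *If $P_{\rm acc}$, $P_{\rm rev}$ and $\boldsymbol\mu$ are monotone, then the mechanism is truthful.*

The plan is to write down the gain from one adjacent swap and check the signs of its two terms.

*Proof.* Let $j<k$, so that $\delta=s_j-s_k\ge0$. Consider two reports that differ only in rounds $t$ and $t+1$, which hold the papers $(j,k)$ in the first report and $(k,j)$ in the second. Adjacent swaps sort any ranking, so it suffices to show that the first report is at least as good.

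The two processes are identical up to and including the decision to review in round $t$. That history is independent of the noises of the remaining papers. We may therefore condition on a review taking place in round $t$ in a given state $\phi$.

For each remaining paper $\ell$, put
$$a_\ell=\mathbb E\big[u_a(q_\ell)P_{\rm acc}(r_\ell)\big],\qquad c_\ell=\mathbb E\big[P_{\rm rev}(\mu_t(\phi,r_\ell))\big].$$
So $a_\ell$ is its expected reward if reviewed, and $c_\ell$ is the chance of another review if it occupies round $t$. Let $W(x,y)$ be the expected reward from the rounds after $t+1$, given scores $x,y$ in positions $t,t+1$. This function is the same for both reports.

Since the papers are independent, the first report earns $a_j+c_ja_k+\mathbb E\,W(r_j,r_k)$ from round $t$ onward. The second earns the same expression with $j$ and $k$ exchanged. With $D(x,y)=W(x,y)-W(y,x)$, the difference is
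$$\big[a_j(1-c_k)-a_k(1-c_j)\big]+\mathbb E\,D(r_j,r_k).\tag{1}$$

**The swapped papers.** The pair $(q_j,r_j)$ is distributed as $(q_k+\delta,r_k+\delta)$. Hence $a_j\ge a_k\ge0$. By monotonicity in score and of $P_{\rm rev}$, also $1-c_k\ge1-c_j\ge0$. Multiplying these inequalities shows that the bracket in (1) is non-negative.

**The later papers.** We may assume $t+2\le n$, as otherwise $D=0$. For $i\ge t+2$, let $V_i(\psi)$ be the expected reward from round $i$ onward, starting in state $\psi$. If round $i$ holds paper $\ell$, then
$$V_i(\psi)=P_{\rm rev}(\psi)\Big(a_\ell+\mathbb E\,V_{i+1}(\mu_i(\psi,r_\ell))\Big),$$
with the last term absent for $i=n$. By backward induction, using monotonicity in state and of $P_{\rm rev}$, each $V_i$ is bounded, non-negative and non-decreasing. Writing $V=V_{t+2}$, we have $W(x,y)=\mathbb E\,V(\tilde\mu_t(x,y\mid\phi))$.

Take $x_1,\dots,x_4$ as in the ordering condition. Testing that condition against $(\psi,\omega)$ and $(\omega,\psi)$ gives dominance of the maxima and of the minima separately. Since $V(X)+V(Y)=V(\max(X,Y))+V(\min(X,Y))$, we obtain
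$$W(x_4,x_1)+W(x_2,x_3)\ge W(x_1,x_4)+W(x_3,x_2),$$
that is, $D(x_4,x_1)\ge D(x_3,x_2)$. So for each $m$, the function $d\mapsto D(m+d,m-d)$ is non-decreasing on $[0,\infty)$. It is odd, and therefore non-decreasing on all of $\mathbb R$. In particular, $D(x,y)\ge D(x-\delta,y+\delta)$ for all $x,y$.

Because the noises are i.i.d., $(r_j-\delta,r_k+\delta)$ is distributed as $(r_k,r_j)$. Therefore
$$\mathbb E\,D(r_j,r_k)\ \ge\ \mathbb E\,D(r_j-\delta,r_k+\delta)\ =\ \mathbb E\,D(r_k,r_j)\ =\ -\mathbb E\,D(r_j,r_k),$$
and the second term of (1) is non-negative too. ∎

### 4.3 A Non-truthful Example

For a general randomized review policy, $\tilde\mu_i$ cannot be replaced in Definition 3 by the bare composition $\mu_{i+1}(\mu_i(\phi,x),y)$.

**Example 4.1.** Let the states be the real numbers in their usual order, with $\omega$ added at the bottom. Start in state $0$. For real $B$, set
$$\mu_i(B,r)=B+\min(r,1),\qquad P_{\rm rev}(B)=\begin{cases}1&B\ge0,\\ 1/2&B<0,\end{cases}\qquad P_{\rm acc}\equiv1.$$
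Both policies are monotone, and the transitions are monotone in score and in state. The bare composition $B+\min(x,1)+\min(y,1)$ is symmetric in $x$ and $y$, so it satisfies both parts of the ordering condition with equality.

Let $u_a\equiv1$. The author knows her qualities $(1,-1,-2)$, and each review noise is $\pm2$ with equal probability. Then paper 1 changes the state by $1$ or $-1$, and paper 2 changes it by $1$ or $-3$. Whichever of them goes first, the second review occurs with probability $3/4$. The probability of a third review, in each of the four equally likely outcomes, is as follows.

| Changes from papers 1 and 2 | $(1,1)$ | $(-1,1)$ | $(1,-3)$ | $(-1,-3)$ | Average |
|---|---|---|---|---|---|
| Order $1,2,3$ | $1$ | $1/2$ | $1/2$ | $1/4$ | $9/16$ |
| Order $2,1,3$ | $1$ | $1$ | $1/4$ | $1/4$ | $10/16$ |

The honest report earns $37/16$, while the misreport earns $38/16$.

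The middle two outcomes show why it is not enough to compare sorted pairs of states round by round, as in Case 2 of the proof in [9]. In rounds 2 and 3, the honest runs have states $(-1,0)$ and $(1,-2)$, and the misreported runs have states $(1,0)$ and $(-3,-2)$. In each round the honest pair dominates after sorting. Yet neither honest run dominates $(1,0)$ in both rounds, and survival depends on the whole run.

## 5 Discussion

**Scope.** The naive, coin-flip and credit pool mechanisms of [9] all have $P_{\rm rev}=1$ away from $\omega$. For every mechanism of this form, our hypotheses coincide with those of [9] under either description of $\tilde\mu$. For other review policies, the theorem holds when $\tilde\mu$ accounts for stopping, and Example 4.1 shows that it can fail otherwise.

**Noisy signals.** Given a noisy signal, a paper's reward $u_a(q_i)$ and its score $r_i$ are generally correlated. The number $a_i$ absorbs this correlation, so no reduction to a perfectly informed author is needed.

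**An unused hypothesis.** The proof never invokes the two-score part of the ordering condition. That part can be dropped from the theorem.

## 6 Conclusion and Future Work

Truthfulness of monotone sequential review follows from the decomposition (1). Monotonicity in score controls the swapped papers, and monotonicity in state and in ordering controls the papers after them. The conditions are only sufficient, and it would be interesting to know whether (1) leads to a characterization of all truthful sequential review mechanisms.

## Appendix A: Dominance and Expectations

The fact stated after Definition 2 is textbook material for finite or real-valued states. For completeness, we verify it for any measurable, complete and transitive order.

Shift $f$ to be non-negative. Since $\mathbb E f(X)=\int_0^\infty\Pr(f(X)>z)\,dz$, it suffices to prove $\Pr(X\in A)\ge\Pr(Y\in A)$ for each nonempty, measurable, upward-closed set $A$.

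Let $p=\sup_{\psi\in A}\Pr(Y\succeq\psi)$. Dominance gives $\Pr(X\in A)\ge p$. Choose $\psi_1\succeq\psi_2\succeq\cdots$ in $A$ along which the supremum is approached. Put $A'=\bigcup_l\{\psi:\psi\succeq\psi_l\}$ and $N=A\setminus A'$. Then $\Pr(Y\in A')=p$, so it remains to show that $\Pr(Y\in N)=0$.

For $\psi\in N$, the event $\{Y\succeq\psi\}$ contains $\{Y\in A'\}$ and has probability at most $p$. Hence $\Pr(Y\in N,\ Y\succeq\psi)=0$. For an independent copy $Y^*$ of $Y$, Fubini's theorem gives $\Pr(Y\in N,\ Y^*\in N,\ Y\succeq Y^*)=0$. The same holds with $Y$ and $Y^*$ exchanged. As the order is complete, $\Pr(Y\in N)^2=0$. ∎
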